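\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Gaussian Approximation for\\ Causal Effects on Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each unit's outcome is a distribution, a treatment effect can be described by the quantile functions of Wasserstein barycenters. Li et al.\ (2023) proved that the double machine learning (DML) estimator of these functions has a Gaussian weak limit in $L^2$. We strengthen that limit to a finite-sample coupling. For bounded outcomes, the standardized error lies within $N^{-1/2}\log^3N$ of the Gaussian process at all quantile levels simultaneously, apart from explicit nuisance terms. No density, smoothness or eigenvalue condition is needed, and the rate is optimal up to a factor $\log^2N$. An $L^2$ version covers unbounded outcomes and implies both assertions of the earlier theorem. We also bound the coverage error of bootstrap bands. The main tool is a Koml\'os--Major--Tusn\'ady type approximation for sums of arbitrary random functions of bounded variation. Its multivariate form gives the rate $N^{-1/2}$, up to logarithms, for the empirical distribution function in every dimension.
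\end{abstract}

\section{Introduction}
A retailer that raises a customer's credit limit may change small and large purchases in different ways. To capture this, \citet{li} take the whole distribution of a customer's order values as the outcome. Their target, the \textbf{\textit{causal map}}, is the quantile function of the barycenter of these distributions under a given treatment.

Their Theorem 1 concerns a cross-fitted DML estimator based on $N$ units. If $\rho_\pi$ and $\rho_m$ are the errors of the fitted propensity score and regression, its $L^2$ error is
\[
O_P\big(N^{-1/2}+N^{-1/2}\rho_\pi+N^{-1/2}\rho_m+\rho_\pi\rho_m\big).
\]
If both errors vanish and $\rho_\pi\rho_m=o(N^{-1/2})$, the standardized error converges weakly to a Gaussian process.

Applied conclusions compare effects at particular quantile levels, and convergence in $L^2$ does not control those. A weak limit also gives no error bound at a given sample size. We therefore ask: \textit{how close is the whole estimated curve to a Gaussian process, uniformly over quantile levels?} The difficulty is that each observation is infinite-dimensional. Its quantile function may jump, as it does when prices are discrete, and its values at different levels may be dependent in any way.

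We show that bounded monotone curves behave, up to logarithms, like scalars in this respect. We make three contributions.
\begin{itemize}
\item For the estimator of \citet{li}, we replace weak convergence by a coupling with sampling error $N^{-1/2}\log^3N$, in $L^2$ and in the supremum norm (Theorem~\ref{thm:main}). The power of $N$ is optimal in both norms (Proposition~\ref{prop:lower}).
\item We prove that multiplier bootstrap bands for causal effect maps have coverage error of nearly the same order (Corollary~\ref{cor:band}).
\item We couple a sum of bounded vectors to a Gaussian vector with polylogarithmic error in each direction (Proposition~\ref{prop:vector}). This yields a strong approximation for random signed measures in any dimension (Theorem~\ref{thm:kmt}).
\end{itemize}

\section{Related Work}
Causal effects in Wasserstein space were introduced by \citet{lin}, and \citet{li} extended them to several treatments. Both use the cross-fitting of \citet{dml}. Later work gives rates in geodesic spaces \citep{kurisu}, Hilbert space limits under nonuniform overlap \citep{huang}, and asymptotic uniform bands for instrumental variable regression \citep{vandijcke}. The bias caused by having few observations per unit is studied by \citet{bigot} and \citet{peng}. That bias is a separate term in our bounds, and we do not try to reduce it.

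The benchmark for Gaussian coupling is the rate $N^{-1/2}\log N$ of \citet{kmt} for the univariate empirical process. In our setting this corresponds to quantile functions with a single unit jump. \citet{tusnady} obtained $N^{-1/2}\log^2N$ for uniform samples in the plane. For distribution functions in three or more dimensions, the bounds known to us lose a power of $N$; see \citet{massart} and \citet{rio}. Extensions to function classes \citep{koltchinskii,cattaneo} rely on finite-dimensional data or on decay of Haar expansions over the sample space. Couplings based on entropy alone \citep{berthet} apply to our problem but have small exponents.

For vectors in the unit ball of $\R^J$, \citet{zhai} and \citet{emz} give Euclidean coupling error $\sqrt{J/N}$ up to logarithms. Reducing a monotone process to $J$ coordinates costs about $J^{-1/2}$, so this route gives $N^{-1/4}$. For the law of a maximum, the bound of \citet{cckk} under an unrestricted correlation structure is also $N^{-1/4}$ up to logarithms. Nearly $N^{-1/2}$ is known when the covariance is well conditioned \citep{cck23}, which is not the case for a curve evaluated on a fine grid. We know of no earlier coupling at a rate near $N^{-1/2}$ for general monotone random functions.

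Our proof borrows two ideas. Embedding each summand in a martingale with projection-valued volatility, and then comparing matrix square roots, is due to \citet{emz}. Factorizing orthants through dyadic boxes is standard in discrepancy theory \citep{mnt}. The new step is to compare the square roots in operator norm, where \citet{emz} use the Hilbert--Schmidt norm. This controls each direction separately and removes the factor $\sqrt J$.

\section{Causal Inference Framework}
Unit $s$ has a treatment $D_s\in\{d^1,\dots,d^r\}$, covariates $\X_s\sim F_{\X}$, and an outcome $\Y_s$, which is a distribution on an interval $\mathcal I\subseteq\R$. We observe $D_s$, $\X_s$ and an estimate $\hat\Y_s$ of $\Y_s$, also a distribution on $\mathcal I$. The $N\ge3$ tuples $(D_s,\X_s,\Y_s,\hat\Y_s)$ are independent, and the triples $(D_s,\X_s,\Y_s)$ have a common law. We write $Q_s=\Y_s^{-1}$ and $\hat Q_s=\hat\Y_s^{-1}$ for the left-continuous quantile functions.

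Fix an open interval $T\subseteq(0,1)$, possibly all of $(0,1)$. Let $\|f\|_2$ be the norm of $L^2(0,1)$, and let $\|f\|_\infty=\sup_{t\in T}|f(t)|$.

\subsection{Causal Assumptions}
Let $\Y(d)$ be the potential outcome and $\pi_d(\X)=\PP\{D=d\mid\X\}$. For every $d$ we assume (1) \textit{Consistency}: $\Y=\Y(d)$ on $\{D=d\}$; (2) \textit{Ignorability}: $\Y(d)$ is independent of $D$ given $\X$; (3) \textit{Overlap}: $\pi_d\ge\epsilon>0$. We also assume $\E\|Q\|_2^4\le M$. The proof in \citet{li} uses each of these conditions.

\subsection{Causal Quantities on Distributions}
\begin{definition}[\citealp{lin,li}]
The causal map $\Delta_d$ is the quantile function of the distribution $\nu$ that minimizes $\E[W_2^2(\Y(d),\nu)]$, where $W_2$ is the 2-Wasserstein distance. The causal effect map of $d$ against $d'$ is $\Delta_d-\Delta_{d'}$.
\end{definition}

Put $m_d(\X)=\E[Q\mid D=d,\X]$, computed from a regular conditional law, and define the score
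\begin{equation}\label{eq:score}
\psi_{d,s}=m_d(\X_s)+\frac{\mathbf 1_{\{D_s=d\}}}{\pi_d(\X_s)}\big(Q_s-m_d(\X_s)\big).
\end{equation}
Proposition 1 of \citet{li} gives $\Delta_d=\E[\Y(d)^{-1}]=\E[m_d(\X)]$. Hence $\Delta_d=\E\psi_{d,s}$.

\subsection{Estimators}
Partition the units into folds $\mathcal D_1,\dots,\mathcal D_K$, independently of the data. Let $\hat m_d^k$ and $\hat\pi_d^k\in[\epsilon,1]$ be fitted by any method on the data $\mathcal D_{-k}$ outside fold $k$. The DML estimator is
\[
\hat\Delta_d=\frac1N\sum_{s=1}^N\hat\psi_{d,s},\qquad
\hat\psi_{d,s}=\hat m_d^k(\X_s)+\frac{\mathbf 1_{\{D_s=d\}}}{\hat\pi_d^k(\X_s)}\big(\hat Q_s-\hat m_d^k(\X_s)\big)\quad(s\in\mathcal D_k).
\]
For $q\in\{2,\infty\}$, the errors in its inputs are measured by
\begin{align*}
\rho_\pi&=\max_{d,k}\Big(\int|\hat\pi_d^k-\pi_d|^4\,dF_{\X}\Big)^{1/4},&
\rho_{m,q}&=\max_{d,k}\Big\|\Big(\int(\hat m_d^k-m_d)^2\,dF_{\X}\Big)^{1/2}\Big\|_q,\\
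\alpha_q&=\max_s\big\|\big(\E(\hat Q_s-Q_s)^2\big)^{1/2}\big\|_q,&
\beta_q&=\max_s\big\|\,\E\big|\E[\hat Q_s-Q_s\mid D_s,\X_s]\big|\,\big\|_q.
\end{align*}
The expectations inside $\|\cdot\|_q$ are taken at each fixed quantile level. The quantity $\beta_q\le\alpha_q$ is the systematic part of the error in $\hat Q_s$.

\subsection{Theory and Algorithm}
Throughout, Gaussian variables may be defined on an extension of the probability space. Proofs are given in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
In each assertion below, there is a centred Gaussian process $(\G_d)_d$ with the joint covariance of $(\psi_{d,1})_d$ for which the stated bound holds.
\begin{enumerate}
\item Let $b\ge1$, $\delta\in(0,1)$ and $\omega(b)^2=\E\int(|y|-b)_+^2\,d\Y(y)$. With probability at least $1-\delta-CN^{-2}$,
\begin{multline*}
\max_d\big\|\sqrt N(\hat\Delta_d-\Delta_d)-\G_d\big\|_2\\
\le C\Big[\frac{b\log^3N}{\sqrt N}+\frac{\omega(b)+\rho_\pi+\rho_{m,2}+\alpha_2}{\sqrt\delta}+\sqrt N(\rho_\pi\rho_{m,2}+\beta_2)\Big].
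\end{multline*}
Here $C$ depends only on $\epsilon,r,K,M$.
\item Suppose that $\mathcal I\subseteq[-b,b]$ and that each $\hat m_d^k(\mathbf x)$ is a quantile function with values in $[-b,b]$. With probability at least $1-CN^{-2}$,
\[
\max_d\big\|\sqrt N(\hat\Delta_d-\Delta_d)-\G_d\big\|_\infty\le C\eta_N,
\]
where $C$ depends only on $\epsilon,r,K,b$, and
\[
\eta_N=\frac{\log^3N}{\sqrt N}+\sqrt{\log N}\,(\rho_\pi+\rho_{m,\infty}+\alpha_\infty)+\sqrt N(\rho_\pi\rho_{m,\infty}+\beta_\infty).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item Assertion 1 implies Theorem 1 of \citet{li}. Their convergence assumptions give $\beta_2\le\alpha_2=o(N^{-1/2})$ and $\rho_{m,2}\le\rho_m+O_P(N^{-1/2})$. Take $b=N^{1/4}$, so that $\omega(b)\to0$. Dividing by $\sqrt N$ gives their rate. Under the conditions of their second assertion the right side tends to zero in probability, which gives their weak limit.
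\item The constants do not depend on the shape of the outcome distributions or on the covariance of the score. The condition on $\hat m_d^k$ in Assertion 2 can be met by clipping and sorting the fitted curve. Then $\rho_{m,\infty}$ is the error of the sorted fit.
\item If $\rho_\pi$, $\rho_{m,\infty}$ and $\alpha_\infty$ are of order $N^{-1/2}$ and $\beta_\infty$ is of order $N^{-1}$, the whole error is $O_P(N^{-1/2}\log^3N)$. With slower inputs, the nuisance terms can dominate.
\end{enumerate}
\end{remark}

The first term of each bound comes from the next two results.

\begin{proposition}\label{prop:vector}
Let $V_1,\dots,V_N$ be i.i.d.\ centred vectors in $\R^J$ with Euclidean norm $|V_s|\le1$. The sum $S=\sum_sV_s$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that
\[
\PP\Big\{\max_{x\in\mathcal U}|\langle x,S-G\rangle|>C\ell^2\Big\}\le Ce^{-\ell}
\]
for every nonempty finite subset $\mathcal U$ of the unit ball and every $\ell\ge\log(NJ|\mathcal U|)$. The constant $C$ is absolute.
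\end{proposition}

For $z\in\R^p$, let $O_z=\prod_{i\le p}(-\infty,z_i)$. For random signed measures $\zeta_1,\dots,\zeta_N$ on $\R^p$, write
\[
\Sn(B)=N^{-1/2}\sum_{s=1}^N\big(\zeta_s(B)-\E\zeta_s(B)\big).
\]

\begin{theorem}\label{thm:kmt}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ with total variation $|\zeta_s|(\R^p)\le1$. There is a centred Gaussian process $z\mapsto\G(O_z)$ with the covariance of $z\mapsto\zeta_1(O_z)$ such that
\[
\PP\Big\{\sup_{z\in\R^p}|\Sn(O_z)-\G(O_z)|>\frac{C\log^{p+2}N}{\sqrt N}\Big\}\le CN^{-2},
\]
where $C$ depends only on $p$.
\end{theorem}

Theorem~\ref{thm:main} uses the case $p=1$. When the $\zeta_s$ are Dirac masses, Theorem~\ref{thm:kmt} applies to the empirical distribution function of an arbitrary law on $\R^p$. The classical constructions have fewer logarithms in the cases they cover, but here the power of $N$ stays the same in all dimensions.

Algorithm~\ref{alg} turns the approximation into a simultaneous confidence band.

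\begin{algorithm}[h]
\caption{Band for the causal effect map $\Delta=\Delta_d-\Delta_{d'}$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The cross-fitted scores and a level $\gamma\in(0,1)$.
\STATE Set $\hat\psi_s=\hat\psi_{d,s}-\hat\psi_{d',s}$ and $\hat\Delta=N^{-1}\sum_s\hat\psi_s$.
\STATE With independent standard normal $\xi_s$, form $Z^*=\|N^{-1/2}\sum_s\xi_s(\hat\psi_s-\hat\Delta)\|_\infty$.
\STATE Let $\hat c$ be the $(1-\gamma)$-quantile of $Z^*$ given the data.
\ENSURE The band $\hat\Delta(t)\pm\hat c/\sqrt N$, $t\in T$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:band}
In the setting of Assertion 2, suppose that $\psi_{d,1}(t)-\psi_{d',1}(t)$ has variance at least $\sigma_0^2>0$ for all $t\in T$. Then, for every number $\bar\eta>0$,
\[
\Big|\PP\big\{\sqrt N\|\hat\Delta-\Delta\|_\infty\le\hat c\big\}-(1-\gamma)\Big|
\le C\big(\bar\eta\sqrt{\log N}+\PP\{\eta_N>\bar\eta\}\big),
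\]
where $C$ depends only on $\epsilon,r,K,b,\sigma_0$.
\end{corollary}

\section{Synthetic Example}
\paragraph{Data Generation Process}
We test the sharpness of Theorem~\ref{thm:main} on a model that can be analysed exactly. There are no covariates, and each of two treatments is assigned with probability $1/2$. Under either treatment, $\Y_s$ has mass $U_s$ at $0$ and mass $1-U_s$ at $1$, where $U_s$ is uniform on $(0,1)$ and independent of $D_s$. Then $Q_s(t)=\mathbf 1_{\{U_s<t\}}$ and $\Delta_d(t)=t$, and $\G_d$ is $\sqrt2$ times a Brownian bridge. We take $T=(0,1)$ and supply the true $\pi_d$, $m_d$ and $\Y_s$, so all nuisance terms vanish.

\paragraph{Result}
By \eqref{eq:score}, the function $\hat\Delta_d(t)+t$ is nondecreasing. The following bound therefore covers the DML estimator, as well as every estimator that is itself a quantile function. It adapts the classical comparison of increments behind the optimality of the rate in \citet{kmt}.

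\begin{proposition}\label{prop:lower}
There is $c>0$ with the following property. In this model, let $\tilde\Delta$ be any estimator such that $\tilde\Delta(t)+t$ is nondecreasing. Under any coupling, $f=\sqrt N(\tilde\Delta-\Delta_d)-\G_d$ satisfies
\[
\|f\|_\infty\ge cN^{-1/2}\log N\qquad\text{and}\qquad\|f\|_2\ge cN^{-1/2}
\]
with probability tending to one.
\end{proposition}

\section{Conclusion}
Apart from the errors in its inputs, the standardized DML estimator of a causal map is uniformly within $N^{-1/2}\log^3N$ of a Gaussian process. The only structure used is that quantile functions are monotone and bounded. The correct power of the logarithm in the supremum norm remains open: our results place it between one and three.

\appendix
\section{Missing Proofs}\label{app}
The constant $C$ may change between lines and depends only on the parameters named in the statement being proved. ``With high probability'' means with probability at least $1-CN^{-2}$. The symbol $\preceq$ denotes the positive semidefinite order.

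\subsection{Proof of Proposition \ref{prop:vector}}
We first compare matrix square roots.

\begin{lemma}\label{lem:root}
Let $P_1,\dots,P_N$ be independent symmetric $J\times J$ matrices with $0\preceq P_s\preceq I$. Put $\hat A=\sum_sP_s$ and $A=\E\hat A$. For every $a\ge1$, with probability at least $1-2NJe^{-a}$,
\[
\|\hat A^{1/2}-A^{1/2}\|_{\op}\le C\sqrt{a\log N},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Independent bounded symmetric matrices $X_s$ satisfy
\[
\E\tr\exp\Big(\sum_sX_s\Big)\le\tr\exp\Big(\sum_s\log\E e^{X_s}\Big)
\]
\citep[Lemma 3.4]{tropp}. For $|\theta|\le1$ we have $e^{\theta P_s}\preceq I+(e^\theta-1)P_s$, and so $\log\E e^{\theta P_s}\preceq(\theta+\theta^2)\E P_s$. Apply the inequality to the matrices $\theta P_s$ together with the deterministic matrix $-(\theta+\theta^2)A$. This gives
\[
\E\tr\exp\big(\theta(\hat A-A)-\theta^2A\big)\le J.
\]
By Markov's inequality, $\theta(\hat A-A)\preceq\theta^2A+aI$ except with probability $Je^{-a}$. We work on the event that this holds for all $\theta=\pm1/j$, $1\le j\le N$.

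For a unit vector $x$, let $v=x^\top Ax\le N$ and choose $j=\lfloor\sqrt{v/a}\rfloor+1\le N$. Then
\[
|x^\top(\hat A-A)x|\le v/j+aj\le2\sqrt{av}+a\le3\sqrt{a(v+a)}.
\]
With $R=(A+aI)^{1/2}$ and $\hat R=(\hat A+aI)^{1/2}$, this reads $\big||\hat Rx|^2-|Rx|^2\big|\le3\sqrt a\,|Rx|$. It follows that $|Rx|\le|\hat Rx|+3\sqrt a\le4|\hat Rx|$. By homogeneity, for all $x\in\R^J$,
\begin{equation}\label{eq:forms}
|x^\top(\hat R^2-R^2)x|\le12\sqrt a\,|x|\min\{|Rx|,|\hat Rx|\}.
\end{equation}

Let $\Gamma=\hat R-R$. Then
\[
R\Gamma+\Gamma R=\hat R^2-R^2-\Gamma^2\preceq\hat R^2-R^2,\qquad
\Gamma=\int_0^\infty e^{-uR}(R\Gamma+\Gamma R)e^{-uR}\,du.
\]
For a unit vector $x$, put $x_u=e^{-uR}x$. These relations and \eqref{eq:forms} give
\[
x^\top\Gamma x\le12\sqrt a\int_0^\infty|x_u|\,|Rx_u|\,du.
\]
The spectrum of $R$ lies in $[\sqrt a,\lambda]$, where $\lambda=\sqrt{N+a}$. Hence the integral over $[0,1/\lambda]$ is at most $1$. Diagonalizing $R$ shows that $\int_0^\infty u|Rx_u|^2du=1/4$. By the Cauchy--Schwarz inequality, the rest of the integral is at most
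\[
\frac12\Big(\int_{1/\lambda}^\infty e^{-2u\sqrt a}\,\frac{du}{u}\Big)^{1/2}
\le\frac12\Big(1+\log\frac{\lambda}{\sqrt a}\Big)^{1/2}\le C\sqrt{\log N}.
\]
Inequality \eqref{eq:forms} is symmetric in $R$ and $\hat R$, and the spectrum of $\hat R$ lies in the same interval. Exchanging the two matrices therefore gives the same bound for $-x^\top\Gamma x$. Finally, $\|R-A^{1/2}\|_{\op}$ and $\|\hat R-\hat A^{1/2}\|_{\op}$ are at most $\sqrt a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vector}]
We may assume that $V_1$ has finite support. Indeed, its conditional expectations on refining finite partitions of vanishing mesh are centred, lie in the unit ball, and converge to $V_1$. The corresponding laws of $(S,G)$ are tight, and any limit point has the required marginals. The events in the statement are open, so their bounds pass to the limit.

\medskip\noindent\underline{Embedding of one summand:}
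The centred laws on a finite set form a polytope whose extreme points have affinely independent supports. Thus the law of $V_1$ is a mixture of centred laws on the vertices of simplices in the unit ball. Draw one such simplex at time zero.

Let $\mathsf B$ be an independent standard Brownian motion in $\R^J$. Define $Y_0=0$ and $dY_t=P_t\,d\mathsf B_t$, where $P_t$ is the orthogonal projection onto the linear space parallel to the smallest face containing $Y_t$. The process is constructed in finitely many stages. It moves within a face until it hits the relative boundary, continues in the face it has reached, and stops at a vertex at a time $\tau$. It is a bounded martingale, and only one law on the vertices is centred. Hence $Y_\infty$ has the law of $V_1$.

Since $\tr P_u\ge1$ for $u<\tau$, the filtration $(\mathcal F_t)$ of this construction satisfies
\[
2\,\PP\{\tau>t+2\mid\mathcal F_t\}\le\E\big[|Y_{t+2}|^2-|Y_t|^2\mid\mathcal F_t\big]\le\mathbf 1_{\{\tau>t\}}.
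\]
Consequently, $\PP\{\tau>t\}\le2\cdot2^{-t/2}$.

\medskip\noindent\underline{Construction of $G$:}
Take $N$ independent copies $(Y_{s,t},P_{s,t})$. Put $S_t=\sum_sY_{s,t}$, $\hat A_t=\sum_sP_{s,t}$ and $A_t=\E\hat A_t$. The martingale $S_t$ has quadratic covariation $\int_0^t\hat A_u\,du$. With a further independent Brownian motion $\mathsf B'$, let
\[
dW_t=(\hat A_t^{1/2})^{\dagger}\,dS_t+\Pi_t\,d\mathsf B'_t,
\]
where $\dagger$ is the pseudoinverse and $\Pi_t$ projects onto $\ker\hat A_t$. By L\'evy's characterization, $W$ is a standard Brownian motion, and $dS_t=\hat A_t^{1/2}dW_t$. Set
\[
S=S_\infty,\qquad G=\int_0^\infty A_t^{1/2}\,dW_t.
\]
Since $A_t$ is deterministic, $G$ is centred Gaussian with covariance $\int_0^\infty A_t\,dt=\E[SS^\top]$.

\medskip\noindent\underline{Bound on $S-G$:}
Let $g_t=\|\hat A_t^{1/2}-A_t^{1/2}\|_{\op}^2$ and $\Theta=\int_0^\infty g_t\,dt$. For $|x|\le1$, the variable $\langle x,S-G\rangle$ is the limit of a continuous martingale with total quadratic variation at most $\Theta$.

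We always have $g_t\le\max\{\|\hat A_t\|_{\op},\|A_t\|_{\op}\}\le N$. For each fixed $t$, Lemma~\ref{lem:root} with $a=4\ell$ gives $\PP\{g_t>C_1\ell^2\}\le2e^{-3\ell}$, with $C_1$ absolute. Also $\E g_t\le2\E\|\hat A_t\|_{\op}\le2N\PP\{\tau>t\}$. As $N\le e^\ell$,
\[
\E\Big[\int_0^{6\ell}(g_t-C_1\ell^2)_+\,dt+\int_{6\ell}^\infty g_t\,dt\Big]
\le12\ell Ne^{-3\ell}+CN2^{-3\ell}\le Ce^{-\ell}.
\]
With $\theta_0=6C_1\ell^3+1$, Markov's inequality gives $\PP\{\Theta>\theta_0\}\le Ce^{-\ell}$. The exponential inequality for continuous martingales gives
\[
\PP\big\{|\langle x,S-G\rangle|>2\sqrt{\theta_0\ell},\ \Theta\le\theta_0\big\}\le2e^{-2\ell}.
\]
A union bound over the at most $e^\ell$ elements of $\mathcal U$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kmt}}
We begin with a discretization that does not need identical distributions. Let $\zeta_1,\dots,\zeta_N$ be independent with $|\zeta_s|(\R^p)\le1$, and put $\bar\zeta=N^{-1}\sum_s\E|\zeta_s|$.

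Cut each axis at no more than $N$ quantiles of the corresponding marginal of $\bar\zeta$, so that every remaining open interval has marginal mass at most $1/N$. Call these intervals, and the cut points themselves, \emph{cells}. For $z\in\R^p$, let $O_z^\circ$ be the product over $i$ of the union of the cells strictly to the left of the cell containing $z_i$. Let $L_z$ be the union of the slabs $\{y:y_i\text{ is in the cell of }z_i\}$ over those $i$ for which $z_i$ is not a cut point. Then
\begin{equation}\label{eq:slab}
O_z^\circ\subseteq O_z\subseteq O_z^\circ\cup L_z,\qquad\bar\zeta(L_z)\le p/N.
\end{equation}
The pair $(O_z^\circ,L_z)$ is constant on each of the at most $(2N+1)^p$ products of cells.

\begin{lemma}\label{lem:grid}
With high probability, and with $C$ depending only on $p$,
\begin{equation}\label{eq:osc}
\max_z\sum_s|\zeta_s|(L_z)\le C\log N,\qquad
\sup_z|\Sn(O_z)-\Sn(O_z^\circ)|\le\frac{C\log N}{\sqrt N}.
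\end{equation}
If $\E\zeta_s(O_z)^2\le\sigma^2$ for all $s$ and $z$, then with high probability
\begin{equation}\label{eq:max}
\sup_z|\Sn(O_z)|\le C\Big(\sigma\sqrt{\log N}+\frac{\log N}{\sqrt N}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The variables $|\zeta_s|(L_z)$ are independent, lie in $[0,1]$, and have total mean at most $p$. Hence $\E\exp(\sum_s|\zeta_s|(L_z))\le e^{(e-1)p}$. Markov's inequality and a union bound give the first part of \eqref{eq:osc}. The second part follows from \eqref{eq:slab}.

Again by \eqref{eq:slab}, $\Sn(O_z^\circ)$ has variance at most $2\sigma^2+2p/N$. Bernstein's inequality, a union bound over the sets $O_z^\circ$, and \eqref{eq:osc} give \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kmt}]
Let $\G$ be centred Gaussian, indexed by the orthants and by the unions of products of cells, with covariance $\mathrm{Cov}(\zeta_1(B),\zeta_1(B'))$. It is almost surely additive on the latter finite family. Moreover,
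\[
\E(\G(B)-\G(B'))^2\le\bar\zeta(B\triangle B').
\]

\noindent\underline{Gaussian oscillation:}
For $u\in(0,1]$, repeat the cutting with $\lceil p/u^2\rceil$ in place of $N$. This covers the orthants by at most $(C/u)^{2p}$ balls of radius $u$ in the pseudometric $\bar\zeta(B\triangle B')^{1/2}$. By Dudley's entropy theorem, $\G$ has a version that is uniformly continuous in this pseudometric. Both $\G(O_z)$ and $\Sn(O_z)$ are then continuous from below in $z$, so they are determined by their values at rational points.

On one product of cells, $\G(O_z)-\G(O_z^\circ)$ has variance at most $p/N$. Dudley's integral bounds its expected absolute supremum by $C\sqrt{\log N/N}$. Gaussian concentration and a union bound over the products give, with high probability,
\begin{equation}\label{eq:gosc}
\sup_z|\G(O_z)-\G(O_z^\circ)|\le C\sqrt{\log N/N}.
\end{equation}

\noindent\underline{Coupling on the grid:}
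Let $2^h$ be the least power of two that is at least $2N+1$. On each axis, list the cells in order and append empty cells to obtain $2^h$ of them. A \emph{box} is a product of $p$ dyadic blocks of cells. Counted with repetition, there are $J\le(CN)^p$ boxes, and they form $H=(h+1)^p$ partitions of $\R^p$. Therefore $\sum_B\zeta_s(B)^2\le H$, where $B$ runs over the boxes. The vectors
\begin{equation}\label{eq:V}
V_s=\frac{1}{2\sqrt H}\big(\zeta_s(B)-\E\zeta_s(B)\big)_B\in\R^J
\end{equation}
are thus centred and satisfy $|V_s|\le1$.

An initial segment of cells is a disjoint union of at most $h+1$ dyadic blocks. So $O_z^\circ$ is a disjoint union of at most $H$ boxes. Let $x_z$ be $H^{-1/2}$ times the indicator vector of these boxes. Then
\begin{equation}\label{eq:factor}
|x_z|\le1,\qquad\Sn(O_z^\circ)=\frac{2H}{\sqrt N}\Big\langle x_z,\sum_sV_s\Big\rangle.
\end{equation}

Given the $\zeta_s$, draw $G$ from its conditional law given $S=\sum_sV_s$ in the coupling of Proposition~\ref{prop:vector}. The vector $2\sqrt{H/N}\,G$ has the law of $(\G(B))_B$. Set the two equal, and draw the rest of $\G$ from its conditional law. Proposition~\ref{prop:vector}, with $\mathcal U=\{x_z\}$ and $\ell=C\log N$, gives
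\[
\max_z|\Sn(O_z^\circ)-\G(O_z^\circ)|\le\frac{CH\log^2N}{\sqrt N}\le\frac{C\log^{p+2}N}{\sqrt N}
\]
with high probability. Adding \eqref{eq:osc} and \eqref{eq:gosc} proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We use the following correspondence between functions and measures. Let $f$ be left-continuous on an interval $(t_0,t_1)\subseteq(0,1)$, and let $\|f\|_V<\infty$ be the sum of $\sup|f|$ and its total variation. Put $f(t_1)=f(t_1-)$ and $f=0$ outside $(t_0,t_1]$. Then $f(t)=\zeta(O_t)$ for a signed measure $\zeta$ with $|\zeta|(\R)\le2\|f\|_V$. Several such functions can be translated to disjoint intervals and represented by a single measure. After rescaling, Lemma~\ref{lem:grid} and Theorem~\ref{thm:kmt} with $p=1$ therefore apply to $r$-tuples of functions with bounded $\|\cdot\|_V$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the usual DML decomposition. Suppress $d$, and write $\chi_s=\mathbf 1_{\{D_s=d\}}$, $e_s=\hat\psi_s-\psi_s$ and $\E_k=\E[\,\cdot\mid\mathcal D_{-k}]$. Then $\sqrt N(\hat\Delta-\Delta)=\mathrm{I}+\mathrm{II}+\mathrm{III}$, where
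\[
\mathrm{I}=\frac1{\sqrt N}\sum_s(\psi_s-\Delta),\qquad
\mathrm{II}=\frac1{\sqrt N}\sum_k\sum_{s\in\mathcal D_k}(e_s-\E_ke_s),\qquad
\mathrm{III}=\frac1{\sqrt N}\sum_k\sum_{s\in\mathcal D_k}\E_ke_s.
\]
For $s\in\mathcal D_k$, with all nuisance functions evaluated at $\X_s$,
\begin{equation}\label{eq:e}
e_s=\Big(1-\frac{\chi_s}{\hat\pi^k}\Big)(\hat m^k-m)
+\chi_s\Big(\frac1{\hat\pi^k}-\frac1\pi\Big)(Q_s-m)
+\frac{\chi_s}{\hat\pi^k}(\hat Q_s-Q_s).
\end{equation}

\noindent\underline{Coupling of I:}
In Assertion 2, $Q_s$ and $m(\X_s)$ are left-continuous, nondecreasing and bounded by $b$. Hence $\|\psi_s\|_V\le9b/\epsilon$. Theorem~\ref{thm:kmt}, applied jointly to the $r$ scores, gives $\|\mathrm I-\G\|_\infty\le CN^{-1/2}\log^3N$ for all treatments with high probability.

In Assertion 1, let $Q_s^b$ be $Q_s$ clipped to $[-b,b]$. Define $m^b$, $\psi_s^b$ and the centred sum $\mathrm I^b$ with $Q_s^b$ in place of $Q_s$. The preceding argument on $(0,1)$ gives a Gaussian process $\G^b$ with $\|\mathrm I^b-\G^b\|_2\le CbN^{-1/2}\log^3N$ with high probability. Draw $\G$ given $\G^b$ so that the pair is centred Gaussian with the joint covariance of $(\psi_1,\psi_1^b)$ over all treatments. Since $\E\|Q-Q^b\|_2^2=\omega(b)^2$, Jensen's inequality and overlap give
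\[
\E\|\mathrm I-\mathrm I^b\|_2^2=\E\|\G-\G^b\|_2^2\le\E\|\psi_1-\psi_1^b\|_2^2\le C\omega(b)^2.
\]
Both differences are therefore at most $C\omega(b)/\sqrt\delta$ for all treatments, with probability at least $1-\delta/2$.

\medskip\noindent\underline{Bound on II:}
We have $\E[\chi_s\|Q_s-m(\X_s)\|_2^4]\le16M$. By \eqref{eq:e} and the Cauchy--Schwarz inequality,
\[
\E_k\|e_s\|_2^2\le C(\rho_{m,2}^2+\rho_\pi^2+\alpha_2^2).
\]
The terms in fold $k$ are independent given $\mathcal D_{-k}$. Conditional Chebyshev inequalities, one for each fold and treatment, give $\|\mathrm{II}\|_2\le C(\rho_\pi+\rho_{m,2}+\alpha_2)/\sqrt\delta$ with probability at least $1-\delta/2$.

In Assertion 2, we have $\|e_s\|_V\le C$, and \eqref{eq:e} gives
\begin{equation}\label{eq:evar}
\sup_{t\in T}\E_ke_s(t)^2\le C(\rho_{m,\infty}^2+\rho_\pi^2+\alpha_\infty^2).
\end{equation}
Apply \eqref{eq:max}, conditionally on $\mathcal D_{-k}$, to the restrictions to $T$ of the $e_s$ with $s\in\mathcal D_k$, taking $\zeta_s=0$ outside the fold. Summing over the folds, with high probability,
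\[
\|\mathrm{II}\|_\infty\le C\sqrt{\log N}\,(\rho_\pi+\rho_{m,\infty}+\alpha_\infty)+CN^{-1/2}\log N.
\]

\noindent\underline{Bound on III:}
The middle term of \eqref{eq:e} has conditional mean zero given $\X_s$ and $\mathcal D_{-k}$. Thus
\[
\E_ke_s=\int\frac{\hat\pi^k-\pi}{\hat\pi^k}(\hat m^k-m)\,dF_{\X}
+\E_k\Big[\frac{\chi_s}{\hat\pi^k(\X_s)}\,\E[\hat Q_s-Q_s\mid D_s,\X_s]\Big].
\]
Apply the Cauchy--Schwarz inequality to the first term at each level $t$, and then take $\|\cdot\|_q$. For $q\in\{2,\infty\}$ this gives
\[
\|\mathrm{III}\|_q\le\epsilon^{-1}\sqrt N(\rho_\pi\rho_{m,q}+\beta_q).
\]
Adding the three bounds proves both assertions.
\end{proof}

\subsection{Proof of Corollary \ref{cor:band}}
\begin{proof}
Let $\psi_s$, $e_s$ and $\G$ now denote differences between the treatments $d$ and $d'$. We may assume that $N$ is large and that $\bar\eta\ge N^{-1/2}\log^3N$, since the claim is otherwise trivial. After rescaling by a constant, the restriction of $\psi_s$ to $T$ corresponds to a measure $\zeta_s$ of total variation at most one. We use the grid and the coupling in the proof of Theorem~\ref{thm:kmt} for these measures.

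Put $Z=\sqrt N\|\hat\Delta-\Delta\|_\infty$ and $\Xi=\max_{t\in T}|\G(O_t^\circ)|$. That proof and the bounds on II and III give $|Z-\Xi|\le C\eta_N$ with high probability.

\medskip\noindent\underline{Coupling of $Z^*$:}
The multiplier process equals
\begin{equation}\label{eq:boot}
\frac1{\sqrt N}\sum_s\xi_s(\psi_s-\Delta)+\frac1{\sqrt N}\sum_s\xi_se_s-(\hat\Delta-\Delta)\frac1{\sqrt N}\sum_s\xi_s.
\end{equation}
With high probability, $\max_s|\xi_s|\le\sqrt{6\log N}$, and both $\Xi$ and $|N^{-1/2}\sum_s\xi_s|$ are at most $C\sqrt{\log N}$. The third term then has supremum norm at most $C\eta_N$. In the second term, clip the $\xi_s$ at $\pm\sqrt{6\log N}$, which keeps them centred. Applying \eqref{eq:max} and \eqref{eq:evar} fold by fold bounds this term by $C\eta_N$ with high probability.

By \eqref{eq:slab}, \eqref{eq:osc} and the bound on $\max_s|\xi_s|$, the first term of \eqref{eq:boot} is uniformly within $CN^{-1/2}\log^{3/2}N$ of
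\[
t\mapsto2HN^{-1/2}\Big\langle x_t,\sum_s\xi_sV_s\Big\rangle,
\]
with $V_s$ and $x_t$ as in \eqref{eq:V} and \eqref{eq:factor}. Let $\hat A=\sum_sV_sV_s^\top$ and $A=\E\hat A$. Given the data, $\sum_s\xi_sV_s$ is centred Gaussian with covariance $\hat A$. It can therefore be written as $\hat A^{1/2}g$, with $g$ standard normal and independent of the data. The variable
\[
\Xi^*=2HN^{-1/2}\max_{t\in T}|\langle x_t,A^{1/2}g\rangle|
\]
has the law of $\Xi$ and is independent of the data. Lemma~\ref{lem:root} with $a=C\log N$, followed by a Gaussian union bound, gives
\[
\max_t|\langle x_t,(\hat A^{1/2}-A^{1/2})g\rangle|\le C\log^{3/2}N
\]
with high probability. Hence $|Z^*-\Xi^*|\le C\eta_N$ with high probability.

\medskip\noindent\underline{Coverage:}
By \eqref{eq:slab}, each $\G(O_t^\circ)$ with $t\in T$ has standard deviation at least $\sigma_0/2$ for large $N$. Nazarov's inequality \citep[Lemma A.1]{cck17} states that the maximum of $j\ge2$ centred jointly Gaussian variables, with variances bounded below by a positive constant, has a $C\sqrt{\log j}$-Lipschitz distribution function. So the distribution function $F$ of $\Xi$ is $C\sqrt{\log N}$-Lipschitz.

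By Markov's inequality, outside a set of data of probability $C/N+\PP\{\eta_N>\bar\eta\}$, the conditional probability of $|Z^*-\Xi^*|>C\bar\eta$ is at most $1/N$. For such data, the conditional distribution function of $Z^*$ is uniformly within $\kappa=C\bar\eta\sqrt{\log N}$ of $F$. As $F$ is continuous, it follows that $|F(\hat c)-(1-\gamma)|\le\kappa$.

Outside an event of the same order of probability, also $|F(Z)-F(\Xi)|\le\kappa$. Then $F(\Xi)<1-\gamma-2\kappa$ implies $Z\le\hat c$, which in turn implies $F(\Xi)\le1-\gamma+2\kappa$. Since $F(\Xi)$ is uniform on $(0,1)$, the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Write $\G_d(t)=\sqrt2(W_t-tW_1)$ for a Brownian motion $W$. By assumption, an increment of $\tilde\Delta-\Delta_d$ over an interval of length $h$ is at least $-2h$. On the event $\sqrt2|W_1|\le\sqrt N$, whose probability tends to one,
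\begin{equation}\label{eq:inc}
f(t+h)-f(t)\ge\sqrt2(W_t-W_{t+h})-3\sqrt N\,h\qquad(0<t<1-h).
\end{equation}

First take $h=\log N/(36N)$. There are at least $1/h-2$ nonoverlapping intervals of length $h$ inside $(0,1)$. The largest of the corresponding independent increments $W_t-W_{t+h}$ is $(1+o_P(1))\sqrt{2h\log N}$. With probability tending to one, \eqref{eq:inc} therefore gives
\[
2\|f\|_\infty\ge\sqrt{h\log N}-3\sqrt N\,h=\frac{\log N}{12\sqrt N}.
\]

Next take $h=1/N$. By \eqref{eq:inc},
\[
4N\|f\|_2^2\ge\int_0^{1-h}\big(\sqrt{2N}(W_t-W_{t+h})-3\big)_+^2\,dt.
\]
By Brownian scaling and the ergodic theorem, the right side converges in probability to $\E(\sqrt2\,\xi-3)_+^2>0$, where $\xi$ is standard normal.
\end{proof}

\end{document}
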